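# Estimation of conditional Pareto-Weibull-type tails when the covariate has a measurement error of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional Pareto-Weibull-type model when a bounded covariate is measured once, with an independent centred error of finite variance and unknown distribution. If the largest responses concentrate near one covariate value, they reveal the error distribution, and lighter tails at other covariate values can be recovered. Under concentration, Hölder and second order conditions we construct consistent estimators of the tail type and the tail index. We determine the minimax rate for the index up to powers of $\ln\ln n$.

**Key words and phrases:** Extremes, errors in variables, blind deconvolution, minimax rate, tail index.

## 1 Introduction

A conditional tail is usually estimated from the largest responses whose covariates lie near the point of interest. Goegebeur *et al.* (2015), building on Gardes *et al.* (2011) and Stupfler (2013), did this in a model where the tail can be of Pareto type at some covariate values and of Weibull type at others. They require the type to be known, and the responses pooled over a small ball to have almost the same tail as at its centre. The second requirement can fail completely when the covariate is recorded with error, because the heaviest tail then appears in every ball. We show that this same phenomenon allows the error to be corrected, without replicates, instruments, validation data or a model for the error.

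Let $(X,Y)\in\mathbb R^q\times(0,\infty)$. Write $F(y;x):=\mathbb P(Y\le y|X=x)$, $\Lambda(y;x):=-\ln(1-F(y;x))$ and $V(t;x):=\ln\inf\{y:\Lambda(y;x)\ge t\}$. Thus $e^{V(t;x)}$ is the conditional quantile exceeded with probability $e^{-t}$. The model states that, for large $t$,
$$V(t;x)=\theta(x)D_{\tau(x)}(t)+\ln\ell\left(\exp D_{\tau(x)}(t);x\right),\tag{1}$$
where

- $D_\tau(t):=\int_1^tu^{\tau-1}du$, and $\tau(x)\in[0,1]$ is the tail type, equal to $0$ for Weibull-type and $1$ for Pareto-type tails,
- $\theta(x)>0$ is the tail index,
- $\ell(.;x)$ is slowly varying at infinity.

We observe independent copies $(W_j,Y_j)$, $j=1,\ldots,n$, of $(W,Y)$, where
$$W=X+\varepsilon,$$
$X$ is bounded, and $\varepsilon$ is centred and independent of $(X,Y)$. We use the $\ell_1$ norm $\|.\|$, its closed balls $B(x,r)$, and the maximum norm $|.|_\infty$.

If $\varepsilon$ has a continuous positive density, then $\mathbb P(Y>y|W\in B(x,r))/\mathbb P(Y>y)$ is bounded away from zero and infinity, uniformly in $y$ and $r\le1$. A local estimator therefore sees the marginal tail at every $x$.

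Suppose, however, that $X$ given $Y>y$ becomes degenerate as $y\to\infty$, as is typical when the heaviest tail is found at a single point. Given $Y>y$, the vector $W-\mathbb E[W|Y>y]$ then converges in distribution to $\varepsilon$. This identifies the law of $\varepsilon$. It also identifies the law of $(X,Y)$, since the Fourier transform of a compactly supported measure is determined by its values near the origin.

Turning this into an estimator is delicate. The error law is revealed only at a logarithmic rate, while a light tail at $x$ has to be extracted from far larger probabilities nearby. Our main result gives the resulting limit on accuracy. Let $\alpha\le1$ be a Hölder exponent at $x$, $\rho<0$ a second order parameter, and $\kappa\ge1$ an exponent describing the concentration of $X$ given $Y>y$. Under the assumptions stated at the end of this section, the minimax rate for $\theta(x)$ is $(\ln n)^{-s}$ up to powers of $\ln\ln n$, where
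$$\frac1s=\frac\kappa\alpha+\frac1\beta-1,\qquad\beta:=\begin{cases}\min(1,|\rho|)&\text{if }\tau(x)=0,\\1&\text{if }\tau(x)>0.\end{cases}\tag{2}$$
Two consequences follow under the same assumptions.

- The conditional quantile exceeded with probability $1/n$ can be estimated with uniformly vanishing relative error if $\tau(x)<s$, and cannot if $\tau(x)>s$.
- If $\tau(x)=0$, $\alpha=\kappa=1$ and $\rho\ge-1$, then $s=|\rho|$. This exponent cannot be improved even when $X$ is observed exactly.

To our knowledge, no estimator of a conditional tail index was available for an unknown error distribution. Fan and Truong (1993) treat mean regression with a known error distribution. Identification without side information was obtained by Schennach and Hu (2013) and by Gassiat *et al.* (2022). The latter paper is the closest to ours. It exploits the dependence between two components of the signal and estimates their density in integrated squared error, a loss that gives no control of the very small probabilities needed here. Jochmans *et al.* (2017) use tails to identify two-component mixtures.

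We borrow analytic continuation from Meister (2007), the cross-multiplication in (3) from blind channel identification (Xu *et al.*, 1995), and the product in Lemma 3 from Ingham (1934). Without covariates, estimators of the tail type were given by El Methni *et al.* (2012) and de Valk (2016), and (5) is a three-quantile rule of the kind used in the latter paper.

Fix $x$, and put $L:=\ln n$ and $k:=\lfloor\sqrt n\rfloor$. Let $Y_{n-k,n}$ be the $(k+1)$th largest response, and $\overline W$ the mean of the $W_j$ with $Y_j>Y_{n-k,n}$. Define
$$\widehat\psi_y(u):=\frac1n\sum_{j=1}^ne^{i\langle u,W_j-x\rangle}1_{\{Y_j>y\}},\qquad\widehat\chi(u):=\frac1k\sum_{j=1}^ne^{i\langle u,W_j-\overline W\rangle}1_{\{Y_j>Y_{n-k,n}\}}.$$
Write $\Phi_\sigma(u):=\int e^{i\langle u,z\rangle}\sigma(dz)$ for a measure $\sigma$. Call $(\mu,\zeta)$ *admissible at* $y$ if $\mu$ is a positive measure of mass at most one on $B(0,1)$, $\zeta$ is a probability measure on $B(0,2)$, and
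$$\sup_{|u|_\infty\le1}\left|\widehat\psi_y(u)\Phi_\zeta(u)-\widehat\chi(u)\Phi_\mu(u)\right|<n^{-1/5}.\tag{3}$$
For an inverse bandwidth $\lambda\ge1$, set $w(z):=e^{-\lambda\|z\|}$ and
$$\widehat S(y):=\inf\left\{\frac{\int w\,d\mu}{\int w\,d\zeta}:(\mu,\zeta)\text{ admissible at }y\right\},\qquad\widehat V(t):=\ln\inf\{y>0:\widehat S(y)\le e^{-t}\}.\tag{4}$$
The first infimum is that of a linear-fractional function over a convex set. It is upper semicontinuous in $(\widehat\psi_y,\widehat\chi)$, hence measurable. Given a level $t>1$, our estimators are
$$\widehat\tau:=\ln\frac{\widehat V(e^2t)-\widehat V(et)}{\widehat V(et)-\widehat V(t)}\ \text{ truncated to }[0,1],\qquad\widehat\theta:=\frac{\widehat V(et)-\widehat V(t)}{t^{\widehat\tau}D_{\widehat\tau}(e)},\tag{5}$$
and, for $T\ge t$,
$$\widetilde V(T):=\widehat V(t)+\widehat\theta\left(D_{\widehat\tau}(T)-D_{\widehat\tau}(t)\right).$$
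They take arbitrary values when these expressions are undefined.

From now on $\tau:=\tau(x)$, $\theta:=\theta(x)$ and $\Lambda(y):=-\ln\mathbb P(Y>y)$. We fix $M\ge3$, $\rho<0$, $\alpha\in(0,1]$ and $\kappa\ge1$.

**Assumption $E$** *The functions $F(.;z)$ are continuous, $\|X-x\|\le1$, and $\varepsilon$ is independent of $(X,Y)$ with $\mathbb E\varepsilon=0$ and $\mathbb E\|\varepsilon\|^2\le M$.*

**Assumption $A(\rho)$** *We have $\theta\in[1/M,M]$ and, for some $a\in\mathbb R$ and all $t\ge M$,*
$$|V(t;x)-a-\theta D_\tau(t)|\le M\exp(\rho D_\tau(t)).$$

**Assumption $H(\alpha)$** *We have $\mathbb P(X\in B(x,r))\ge r^q/M$ for $r\le1$. For $z$ in the support of $X$ and $\Lambda(y;x)\ge M$,*
$$\left|\frac{\Lambda(y;z)}{\Lambda(y;x)}-1\right|\le M\|z-x\|^\alpha\left(\ln\Lambda(y;x)\right)^2$$
*whenever the right-hand side is at most one.*

**Assumption $C(\kappa)$** *For each $y$ with $\Lambda(y)\ge M$ there is a point $x_y$ such that*
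$$\mathbb P\left(\|X-x_y\|>r\,|\,Y>y\right)\le\Lambda(y)^M\exp\left(-\Lambda(y)r^\kappa/M\right),\qquad r>0.$$

The radius one in Assumption $E$ is a choice of units. The second order condition of Goegebeur *et al.* (2015), with parameter $\rho(x)$, implies $A(\rho)$ for every $\rho\in(\rho(x),0)$ and some $M$. Lemma 4 verifies $H(\alpha)$ and $C(\kappa)$ in a model where both $\tau(.)$ and $\theta(.)$ may vary. There, $\kappa=2$ corresponds to a nondegenerate interior maximum of tail heaviness, and $\kappa=1$ to a maximum reached with nonzero slope at an end of an interval.

We denote by $\mathcal P$ the class of distributions of $(X,Y,\varepsilon)$ satisfying the four assumptions, for given $q,\tau,\rho,\alpha,\kappa$ and $M$.

## 2 Asymptotic properties

In the proofs we take $x=0$. The letters $c$ and $C$ denote positive constants that depend only on $q,\tau,\rho,\alpha,\kappa$ and $M$.

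We first compare $\widehat S(y)$ with
$$S(y):=\mathbb E\left[e^{-\lambda\|X-x\|}1_{\{Y>y\}}\right],$$
the quantity that a kernel estimator would target if $X$ were observed. Let $\zeta_0$ be the law of $X-\mathbb E[X|Y>y]$ given $Y>y$, evaluated at $y=Y_{n-k,n}$, and put $G:=\int e^{\lambda\|z\|}\zeta_0(dz)$. The comparison is multiplicative and needs no tail model.

**Theorem 1** *Let Assumption $E$ hold. There are a constant $C_0$, depending only on $q$, and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ uniformly under this assumption, on which*
$$\frac{S(y)}{C_0G}-\exp\left(-\frac L{(\ln L)^2}\right)\le\widehat S(y)\le G\,S(y)$$
*for all $y>0$ and all $\lambda\in[1,L/(\ln L)^3]$.*

**Proof:** Let $\nu_y:=\mathbb P(X\in.\,,Y>y)$, so that $S(y)=\int w\,d\nu_y$, and let $\varphi$ be the characteristic function of $\varepsilon$. For large $n$, let $\Omega_n$ be the event
$$\sup_{y>0,\,|u|_\infty\le1}\left|\widehat\psi_y(u)-\varphi(u)\Phi_{\nu_y}(u)\right|+\sup_{|u|_\infty\le1}\left|\widehat\chi(u)-\varphi(u)\Phi_{\zeta_0}(u)\right|<n^{-1/5}.$$
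By Lemma 1 its probability tends to one uniformly. On $\Omega_n$ the pair $(\nu_y,\zeta_0)$ is admissible at $y$. Jensen's inequality gives $\int w\,d\zeta_0\ge1/G$, and the upper bound follows.

For the lower bound, let $(\mu,\zeta)$ be any admissible pair. The positive measures $\sigma:=\nu_y*\zeta$ and $\sigma':=\mu*\zeta_0$ are carried by $B(0,3)$ and have mass at most one. On $\Omega_n$, (3) gives
$$|\varphi(u)|\,|\Phi_\sigma(u)-\Phi_{\sigma'}(u)|\le2n^{-1/5},\qquad|u|_\infty\le1.$$
Since $|\varphi(u)-1|\le M|u|_\infty^2/2$, we obtain $|\Phi_\sigma(u)-\Phi_{\sigma'}(u)|\le4n^{-1/5}$ for $|u|_\infty\le u_0:=M^{-1/2}$.

Apply Lemma 2 with $R:=2L/(\ln L)^2$ and $J:=\lfloor L/(10\ln L)\rfloor$. For large $n$ we have $(2eR/u_0)^J\le L^J\le n^{1/10}$ and $6eR/(J+1)\le1/e$. Hence
$$\sup_{|u|_\infty\le R}|\Phi_\sigma(u)-\Phi_{\sigma'}(u)|\le e_n:=8\exp\left(-\frac L{10\ln L}\right).$$
The triangle inequality gives
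$$w(z)w(z')\le w(z+z')\le w(z)e^{\lambda\|z'\|}.$$
As $2\lambda(1+\ln(4\lambda))\le R$ for large $n$, Lemma 3 yields
$$S(y)\int w\,d\zeta\le\int w\,d\sigma\le C_0\left(\int w\,d\sigma'+e_n\right)\le C_0\left(G\int w\,d\mu+e_n\right).$$
Divide by $C_0G\int w\,d\zeta$, and use $G\ge1$ and $\int w\,d\zeta\ge e^{-2\lambda}$. This shows that
$$\frac{\int w\,d\mu}{\int w\,d\zeta}\ge\frac{S(y)}{C_0G}-e^{2\lambda}e_n.$$
Finally, $e^{2\lambda}e_n\le\exp(-L/(\ln L)^2)$ for large $n$. ■

We turn to the tail parameters. The sequence $h$ in the next theorem is used only in the analysis.

**Theorem 2** *Let $t=t_n\to\infty$, $\lambda=\lambda_n$ and $h=h_n\in[L^{-1/\kappa},1]$ satisfy*
$$t(\ln t)^3h^{\alpha-1}\le\lambda\le\frac{Lh^{\kappa-1}}{(\ln L)^3}.\tag{6}$$
*Put $\delta_n:=(1+\lambda h)(\ln L)/t+t^{-\beta}$, and let $T=T_n\ge t$ be such that $\delta_n\ln T\to0$. Then, with probability tending to one uniformly over $\mathcal P$,*
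$$|\widehat\tau-\tau|\le C\delta_n,\qquad|\widehat\theta-\theta|\le C\delta_n\ln t,\qquad|\widetilde V(T)-V(T;x)|\le C\delta_nT^\tau(\ln T)^2.$$

**Proof:** Put $\xi:=(1+\lambda h)\ln L$, so that $\xi=o(t)$. By (6), $t\le\lambda\le L/(\ln L)^3$ for large $n$. The variable $\exp(-\Lambda(Y_{n-k,n}))$ is distributed as the $(k+1)$th smallest of $n$ independent uniform variables. Hence $\Lambda(Y_{n-k,n})\in[L/3,L]$ with probability tending to one. We work on the intersection of this event with $\Omega_n$, and take $n$ large.

We start by bounding $G$. Let $\Lambda(y)\in[L/3,L]$ and $r\ge r_0:=6M^2h\ln L$. Then $Lr^\kappa\ge Lh^{\kappa-1}r\ge6M^2\ln L$. Assumption $C(\kappa)$ and (6) give
$$\mathbb P\left(\|X-x_y\|>r\,|\,Y>y\right)\le\exp\left(-\frac{Lh^{\kappa-1}r}{6M}\right)\le e^{-4\lambda r}.$$
Integrating, $\mathbb E[e^{2\lambda\|X-x_y\|}|Y>y]\le e^{2\lambda r_0}+1$. At $y=Y_{n-k,n}$ this expectation is at least $G$, by the triangle and Jensen inequalities. Therefore
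$$\ln G\le C\xi.\tag{7}$$

Next we evaluate $S(y)$ when $v:=\Lambda(y;0)\in[t/2,8t]$. By (6), $Mv(\ln v)^2\le\lambda h^{1-\alpha}$. Thus Assumption $H(\alpha)$ implies
$$\Lambda(y;z)\ge v-\lambda h(\|z\|/h)^\alpha$$
for all $z$ in the support of $X$, the inequality being trivial where that assumption imposes nothing. Since $r^\alpha-r\le1$ for $r\ge0$, we get $S(y)\le e^{-v+\lambda h}$.

For $\|z\|\le h$ we have $M\|z\|^\alpha(\ln v)^2\le\lambda h/v\le1$, and so $\Lambda(y;z)\le v+\lambda h$. This gives $S(y)\ge M^{-1}h^qe^{-v-2\lambda h}$. As $\ln(1/h)\le\ln L$, we conclude that
$$|\ln S(y)+v|\le C\xi.\tag{8}$$

Let $t'\in\{t,et,e^2t\}$ and $y_\pm:=\exp V(t'\pm C_1\xi;0)$. By continuity, $\Lambda(y_\pm;0)=t'\pm C_1\xi$. Choose the constant $C_1$ large enough. Theorem 1, (7), (8) and the monotonicity of $S$ then give $\widehat S(y_+)\le e^{-t'}$ and, for all $y\le y_-$,
$$\widehat S(y)\ge e^{-t'+1}-\exp\left(-L/(\ln L)^2\right)>e^{-t'}.$$
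Hence $\ln y_-\le\widehat V(t')\le\ln y_+$. Because $\exp(\rho D_\tau(v))\le Cv^{-\beta}$ for $v\ge1$, Assumption $A(\rho)$ yields
$$\widehat V(t')=a+\theta D_\tau(t')+O(t^\tau\delta_n).\tag{9}$$

Now $D_\tau(ev)-D_\tau(v)=v^\tau D_\tau(e)$, so that
$$\widehat V(e^{j+1}t)-\widehat V(e^jt)=\theta e^{j\tau}t^\tau D_\tau(e)(1+O(\delta_n)),\qquad j=0,1.$$
It follows that $\widehat\tau=\tau+O(\delta_n)$ and $\widehat\theta t^{\widehat\tau}=\theta t^\tau(1+O(\delta_n))$. This proves the first two bounds.

It also shows that $\widehat\theta v^{\widehat\tau-1}=\theta v^{\tau-1}(1+O(\delta_n\ln T))$ uniformly in $v\in[t,T]$. Integrate over this interval and use $\int_t^Tv^{\tau-1}dv\le T^\tau\ln T$. Together with (9) and $A(\rho)$ at $T$, this gives the third bound. ■

**Corollary 1** *The following statements hold uniformly over $\mathcal P$.*

*(i) With $t=(\ln L)^2$ and $\lambda=\exp\sqrt{\ln L}$, which involve no unknown parameter, $\widehat\tau\xrightarrow{\mathbb P}\tau$ and $\widehat\theta\xrightarrow{\mathbb P}\theta$.*

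*(ii) With $s$ as in (2), $t=L^{s/\beta}(\ln L)^{-6}$ and $\lambda=L^{1-s(\kappa-1)/\alpha}(\ln L)^{-3}$,*
$$\widehat\tau-\tau=O_{\mathbb P}\left(L^{-s}(\ln L)^7\right),\qquad\widehat\theta-\theta=O_{\mathbb P}\left(L^{-s}(\ln L)^8\right),$$
*and, for each fixed $A\ge1$,*
$$\widetilde V(L^A)-V(L^A;x)=O_{\mathbb P}\left(L^{A\tau-s}(\ln L)^9\right).$$

**Proof:** For (i), take $h=1/\lambda$ and $T=t$. Then (6) holds for large $n$, and $\delta_n=2/\ln L+(\ln L)^{-2\beta}$.

For (ii), take $h=L^{-s/\alpha}$. By (2), $s\le\alpha/\kappa$, $s\le\beta$ and $1-s\kappa/\alpha=s/\beta-s$. Hence $h\ge L^{-1/\kappa}$, $t\le L$ and $\lambda h^{1-\alpha}=t(\ln L)^3$. So (6) holds, and $\delta_n\le3L^{-s}(\ln L)^7$. ■

Our last theorem shows that the exponent $s$ is optimal, even when $\tau$ is known. The infima are over all estimators based on $(W_j,Y_j)$, $j=1,\ldots,n$.

**Theorem 3** *If $M$ is large enough, depending on $q,\tau,\rho,\alpha$ and $\kappa$, then*
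$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P}\ \mathbb P\left(|\check\theta-\theta|\ge\frac{L^{-s}}{2\ln L}\right)\ge\frac12.$$
*If moreover $A\ge1$ and $A\tau>s$, then*
$$\liminf_{n\to\infty}\ \inf_{\check V}\ \sup_{\mathcal P}\ \mathbb P\left(|\check V-V(L^A;x)|\ge1\right)\ge\frac12.$$

**Proof:** We build two models which differ in whether a small random shift belongs to the error or to the covariate. Let
$$h:=L^{-s/\alpha},\qquad\eta:=\frac{L^{-s}}{\ln L},\qquad p:=\begin{cases}1&\text{if }\beta=1,\\\exp(-Lh^\kappa)&\text{if }\beta<1.\end{cases}$$
When $\beta=1$ we have $Lh^\kappa=1$. Thus $p\le\exp(1-Lh^\kappa)$ in both cases. We take $n$ so large that $h\le1/64$.

For $\vartheta\in[1,2]$, define a cumulative hazard function by $K_\vartheta(y):=y$ for $y\le1$ and $K_\vartheta(y):=D_\tau^{\leftarrow}(\vartheta^{-1}\ln y)$ for $y>1$. Let $e_1$ be the first unit vector and $x^*:=e_1/2$. Draw $(X,Y)$ from the equal mixture of the following two distributions.

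- $X$ is uniform on $B(0,1/8)$. Given $X=z$, the cumulative hazard of $Y$ is $K_{\vartheta(z)}$, where $\vartheta(z):=2-(h^\alpha-\|z\|^\alpha)_+/\ln L$.
- $X$ is uniform on $B(x^*,1/8)$, and $\mathbb P(Y>y|X=z)=y^{-(1+\|z-x^*\|^\kappa)/4}$ for $y\ge1$.

Independently, let $Z$ equal $2he_1$ and $-2he_1$ with probability $p/2$ each, and $0$ otherwise. Let $\varepsilon_0$ be an independent centred Gaussian vector with $\mathbb E\|\varepsilon_0\|^2=1$. Put $Z':=0$ if $Y>n^8$ and $X\in B(x^*,1/16)$, and $Z':=Z$ otherwise.

The *first model* has covariate $X$ and error $Z+\varepsilon_0$. The *second model* has covariate $X':=X+Z'$ and error $\varepsilon_0$. Both have response $Y$.

Since $\mathbb P(Z'\ne Z)\le n^{-2}$, the two observed samples coincide with probability at least $1-1/n$. Both models satisfy Assumption $E$ and the small ball condition in $H(\alpha)$. In the second model, for $\|z\|\le1/16$,
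$$1-F(y;z)=(1-p)e^{-K_{\vartheta(z)}(y)}+\frac p2e^{-K_{\vartheta(z+2he_1)}(y)}+\frac p2e^{-K_{\vartheta(z-2he_1)}(y)}.\tag{10}$$
In the first model the same formula holds with $p$ replaced by $0$. We check the remaining assumptions in turn.

*Assumption $A(\rho)$.* In the first model $V(t;0)=(2-\eta)D_\tau(t)$ for $t\ge1$. In the second model, if $\beta=1$, then $V(t;0)=2D_\tau(t)$ for $t\ge1$.

Suppose that $\beta<1$, so that $\tau=0$ and $\rho=-\beta$. For $y\ge1$ put $u:=K_2(y)=\sqrt y$, and let $t:=\Lambda(y;0)$ in the second model. By (10),
$$u\le t\le\min\left(u+\ln(1/p),\,u^{1+\eta}\right).$$
With $u_n:=L^{s/\beta}\le L$ we have $\ln(1/p)=u_n^{1-\beta}$ and $\eta\ln u_n\le u_n^{-\beta}$. Considering $u\ge u_n$ and $u\le u_n$ separately, we find
$$0\le\ln\frac tu\le\min\left(\frac{u_n^{1-\beta}}u,\,\eta\ln u\right)\le u^{-\beta}.$$
As $V(t;0)=2\ln u$ and $u\ge t/e$, it follows that $|V(t;0)-2\ln t|\le2e\,t^{-\beta}$.

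Thus $A(\rho)$ holds in all cases, with $\theta=2-\eta$ in the first model and $\theta=2$ in the second.

*Assumption $H(\alpha)$.* For large $M$, only $\|z\|\le1/16$ has to be considered. Write (10) as $\sum_j\pi_j\exp(-K_j(z))$, keeping the terms with $\pi_j>0$. Let $t:=\Lambda(y;0)\ge M$.

Differentiation shows that $|\partial_\vartheta\ln\ln K_\vartheta(y)|\le1$ for $y>1$. Since $\min_jK_j(0)\le t$, this gives $\ln K_j(0)\le e\ln t$ for every $j$. The function $\vartheta(.)$ is $\alpha$-Hölder with constant at most one, and therefore
$$|\ln K_j(z)-\ln K_j(0)|\le2\|z\|^\alpha\ln K_j(0)\le\omega:=6\|z\|^\alpha\ln t.$$
The function $f(v):=-\ln\sum_j\pi_j\exp(-vK_j(0))$ is concave, with $f(0)=0$ and $f(1)=t$. Hence
$$e^{-\omega}t\le f(e^{-\omega})\le\Lambda(y;z)\le f(e^\omega)\le e^\omega t,$$
which implies $H(\alpha)$ for large $M$.

*Assumption $C(\kappa)$.* We take $x_y=x^*$. Since $K_\vartheta(y)\ge(\ln y)/2$, we have for large $y$ and $r\in[0,1]$
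$$\mathbb P(\|X-x^*\|>r,Y>y)\le y^{-(1+r^\kappa)/4},\qquad\mathbb P(Y>y)\ge c(\ln y)^{-q}y^{-1/4}.$$
The second bound is obtained by restricting $X$ to $B(x^*,1/\ln y)$. Thus $(\ln y)/4\le\Lambda(y)\le\ln y$ for large $y$, uniformly in $n$. As $\|X-x^*\|\le1$, the first model satisfies $C(\kappa)$.

In the second model, $\|X'-x^*\|\le2\|X-x^*\|$ on $\{Y>n^8\}$. This settles the case $y>n^8$. For $y\le n^8$ we have $\Lambda(y)\le8L$ and
$$\mathbb P(\|X'-x^*\|>r\,|\,Y>y)\le\mathbb P(\|X-x^*\|>r/2\,|\,Y>y)+p\,1_{\{r<4h\}}.$$
The last term is at most $\exp(1-\Lambda(y)(r/4)^\kappa/8)$, so $C(\kappa)$ holds for large $M$.

Both models therefore belong to $\mathcal P$, and their indices differ by $\eta$. When the samples coincide, any estimator is at distance at least $\eta/2$ from one of the two indices. The two error probabilities thus add up to at least $1-1/n$, which proves the first statement.

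If $A\tau>s$, then $\tau>0$ and $\beta=1$. The two values of $V(L^A;0)$ differ by $\eta D_\tau(L^A)\to\infty$, and the same argument proves the second statement. ■

Corollary 1 and Theorem 3 show that the quantile exceeded with probability $\exp(-(\ln n)^A)$ can be estimated with uniformly vanishing relative error if $A\tau<s$, and cannot if $A\tau>s$. We leave the case $A\tau=s$ open. For $A=\alpha=1$ and $\kappa=2$, the dividing type is $\tau=1/2$.

**Remark 1** Assumption $C(\kappa)$ cannot simply be dropped. In the last proof, keep $h$ fixed, replace $\ln L$ by $1$, and take $p=1$ and $Z'=Z$. The two models then satisfy the other three assumptions and give the same law of $(W,Y)$, but their indices differ by $h^\alpha$.

**Remark 2** If $\tau=0$, the rate $L^\rho$ cannot be improved even when $X$ is observed. To see this, take the first model above with $\vartheta(.)\equiv2$. Compare it with the model in which, for $z\in B(0,1/8)$ and $t\ge1$,
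$$V(t;z)=2\ln t+(2L)^\rho\left(\ln\frac t{2L}\right)_+.$$
The latter satisfies $A(\rho)$ with $\theta=2+(2L)^\rho$, because $(2L)^\rho\ln(2L/t)\le t^\rho/|\rho|$ for $t\le2L$. The other assumptions are checked as before. The two samples can be coupled so as to coincide with probability at least $1-ne^{-2L}$. Hence, for $\alpha=\kappa=1$ and $\rho\ge-1$, the unknown error costs at most a power of $\ln\ln n$.

**Remark 3** Given $\alpha$, $\beta$ and an upper bound $\overline\kappa$ for $\kappa$, the value of $\kappa$ need not be known. Let $\widehat\theta_j$ be the estimator of Corollary 1(ii) tuned to $\kappa_j:=1+j/\ln L\le\overline\kappa+1$. Let $s_j$ be its exponent and $r_j:=L^{-s_j}(\ln L)^9$. If $\kappa_j\ge\kappa$, this tuning satisfies (6). The proof of Theorem 2 is deterministic on an event that does not depend on the tuning. So, with probability tending to one, $|\widehat\theta_j-\theta|\le r_j$ for all these $j$.

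As in Lepski (1990), select the smallest $j$ such that $|\widehat\theta_j-\widehat\theta_l|\le2r_l$ for all $l\ge j$. The resulting error is at most $3r_{j^*}$, where $j^*$ is the first index with $\kappa_{j^*}\ge\kappa$. This is $O(L^{-s}(\ln L)^9)$.

## Appendix

Lemmas 1–3 were used in the proof of Theorem 1, whose notation we keep. Lemma 4 provides examples satisfying our assumptions.

**Lemma 1** *Uniformly under Assumption $E$, both suprema in the definition of $\Omega_n$ are $O_{\mathbb P}(n^{-1/4}\sqrt L)$.*

**Proof:** We have $\mathbb E\widehat\psi_y=\varphi\Phi_{\nu_y}$. Take a grid of mesh $1/n$ in $[-1,1]^q$ containing the origin, and points $0=y_0<\ldots<y_n=\infty$ with $\mathbb P(Y\le y_j)=j/n$. By Hoeffding's inequality and a union bound, the largest deviation over these $O(n^{q+1})$ pairs is $O_{\mathbb P}(\sqrt{L/n})$.

Moving $u$ to the nearest grid point changes the deviation by at most $n^{-1}(n^{-1}\sum_j\|W_j\|+\mathbb E\|W\|)$. Moving $y\in[y_j,y_{j+1}]$ to $y_j$ changes it by at most the empirical plus the true mass of $(y_j,y_{j+1}]$, which is controlled by the deviations at $u=0$. This bounds the first supremum.

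Given $Y_{n-k,n}=y$, the $k$ vectors $W_j$ with $Y_j>y$, taken in random order, are independent with the law of $W$ given $Y>y$. After subtraction of $m_y:=\mathbb E[X|Y>y]$, they have mean zero, a uniformly bounded second moment and characteristic function $\varphi\Phi_{\zeta_0}$. The grid argument gives a uniform deviation $O_{\mathbb P}(\sqrt{L/k})$ for their empirical characteristic function. Centring at $\overline W$ instead adds at most $\|\overline W-m_y\|=O_{\mathbb P}(k^{-1/2})$. ■

**Lemma 2** *Let $\Phi$ be the Fourier transform of a signed measure on $B(0,3)$ with total variation at most $2$. Suppose that $|\Phi(u)|\le\delta$ for $|u|_\infty\le u_0$, where $0<u_0\le1$. Then, for $R\ge1$ and every integer $J\ge1$,*
$$\sup_{|u|_\infty\le R}|\Phi(u)|\le\delta\left(\frac{2eR}{u_0}\right)^J+4\left(\frac{6eR}{J+1}\right)^{J+1}.$$

**Proof:** Fix $v$ with $|v|_\infty=1$, and interpolate $f(r):=\Phi(rv)$ at $J+1$ equally spaced nodes from $-u_0$ to $u_0$. For $|r|\le R$, the modulus of the Lagrange polynomial is at most
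$$\delta\sum_{j=0}^J\frac{(2R)^J}{(2u_0/J)^Jj!(J-j)!}=\frac\delta{J!}\left(\frac{2RJ}{u_0}\right)^J\le\delta\left(\frac{2eR}{u_0}\right)^J.$$
Moreover $|f^{(J+1)}|\le2\cdot3^{J+1}$. The real and imaginary parts of the remainder are therefore each bounded by $2(6R)^{J+1}/(J+1)!$, and the result follows. ■

**Lemma 3** *There is a constant $C_0$, depending only on $q$, such that for all $\lambda\ge1$ and all finite positive measures $\sigma,\sigma'$ on $B(0,3)$,*
$$\int w\,d\sigma\le C_0\left(\int w\,d\sigma'+\sup_{|u|_\infty\le2\lambda(1+\ln(4\lambda))}|\Phi_\sigma(u)-\Phi_{\sigma'}(u)|\right).$$

**Proof:** Let $N:=\lceil3\lambda\rceil\le4\lambda$, and define
$$g(v):=\prod_{j=1}^N\left(\frac{\sin(v/j)}{v/j}\right)^2,\qquad f(r):=\int_{\mathbb R}e^{-|r-v|}g(v)\,dv.$$
The function $g$ is the characteristic function of a sum of independent uniform variables. The law $\Pi$ of this sum is carried by $\{|u|\le2(1+\ln N)\}$, and
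$$f(r)=\int e^{iur}\frac2{1+u^2}\,\Pi(du).\tag{11}$$

For $|v|\le1$ we have $g(v)\ge(1-\pi^2/36)^2\ge1/4$. Hence $f(r)\ge e^{-|r|}/(2e)$ for all $r$.

For $|v|\ge1$ and $m:=\min(\lfloor|v|\rfloor,N)$, the first $m$ factors give $g(v)\le(m!/m^m)^2\le e^2me^{-2m}$. Thus $g(v)\le e^4(1+|v|)e^{-2|v|}$ for $|v|\le N$, and $g(v)\le e^{2-N}$ for $|v|>N$. For $|r|\le N$ we deduce that
$$f(r)\le e^{-|r|}\int_{-N}^Ne^{|v|}g(v)\,dv+2e^{2-N}\le C'e^{-|r|},$$
where $C'$ is an absolute constant.

Consequently $\widetilde w(z):=\prod_{l=1}^qf(\lambda z_l)$ satisfies $(2e)^{-q}w\le\widetilde w\le(C')^qw$ on $B(0,3)$. By (11), $\widetilde w$ is the Fourier transform of a positive measure of mass at most $2^q$, carried by $\{|u|_\infty\le2\lambda(1+\ln(4\lambda))\}$. So $|\int\widetilde w\,d(\sigma-\sigma')|$ is at most $2^q$ times the supremum in the statement. Combining these bounds proves the lemma. ■

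**Lemma 4** *Let $V(t;z)=\theta(z)D_{\tau(z)}(t)$ for $t\ge1$, where $\tau(.)\in[0,1]$ and $\theta(.)>0$ are $\alpha$-Hölder on the compact support of $X$. Suppose that both functions are maximal at $x^*$, and that for some $c_0>0$*
$$\tau(x^*)-\tau(z)+\theta(x^*)-\theta(z)\ge c_0\|z-x^*\|^\kappa$$
*on the support. Suppose also that $B(x,r)$ and $B(x^*,r)$ have probability at least $c_0r^q$ for $r\le1$. Then $A(\rho)$, $H(\alpha)$ and $C(\kappa)$ hold for some $M$.*

**Proof:** Assumption $A(\rho)$ is immediate. In this proof, constants may depend on the given functions. Regard $g:=\ln\Lambda$ as a function of $(\tau,\theta)$, defined by $\theta\int_0^ge^{\tau v}dv=\ln y$. Then
$$-\partial_\theta g=\frac1\theta\int_0^ge^{-\tau v}dv,\qquad-\partial_\tau g=\int_0^g(g-v)e^{-\tau v}dv.$$
For large $y$, both expressions lie between $c$ and $Cg^2$. By the upper bound, $1/\ln\Lambda(y;.)$ is $\alpha$-Hölder uniformly in large $y$, which gives $H(\alpha)$.

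Put $t:=\Lambda(y;x^*)$. For large $y$, the same Hölder property gives $\Lambda(y;z)\le t+1$ when $\|z-x^*\|\le t^{-2/\alpha}$. The lower bound on the derivatives gives $\Lambda(y;z)\ge t(1+c\|z-x^*\|^\kappa)$. Hence
$$c\,t^{-2q/\alpha}e^{-t}\le\mathbb P(Y>y)\le e^{-t},\qquad\mathbb P(\|X-x^*\|>r,Y>y)\le e^{-t(1+cr^\kappa)},$$
and $C(\kappa)$ follows with $x_y=x^*$. ■

## References

[1] de Valk, C., 2016. Approximation of high quantiles from intermediate quantiles. Extremes 19, 661–686.

[2] El Methni, J., Gardes, L., Girard, S., Guillou, A., 2012. Estimation of extreme quantiles from heavy and light tailed distributions. J. Statist. Plann. Inference 142, 2735–2747.

[3] Fan, J., Truong, Y.K., 1993. Nonparametric regression with errors in variables. Ann. Statist. 21, 1900–1925.

[4] Gardes, L., Girard, S., Guillou, A., 2011. Weibull tail-distributions revisited: A new look at some tail estimators. J. Statist. Plann. Inference 141, 429–444.

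[5] Gassiat, É., Le Corff, S., Lehéricy, L., 2022. Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist. 50, 303–323.

[6] Goegebeur, Y., Guillou, A., Osmann, M., 2015. An estimator for the tail index of an integrated conditional Pareto-Weibull-type model. Statist. Probab. Lett. 103, 8–16.

[7] Ingham, A.E., 1934. A note on Fourier transforms. J. London Math. Soc. 9, 29–32.

[8] Jochmans, K., Henry, M., Salanié, B., 2017. Inference on two-component mixtures under tail restrictions. Econometric Theory 33, 610–635.

[9] Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466.

[10] Meister, A., 2007. Deconvolving compactly supported densities. Math. Methods Statist. 16, 63–76.

[11] Schennach, S.M., Hu, Y., 2013. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. J. Amer. Statist. Assoc. 108, 177–186.

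[12] Stupfler, G., 2013. A moment estimator for the conditional extreme value index. Electron. J. Stat. 7, 2298–2343.

[13] Xu, G., Liu, H., Tong, L., Kailath, T., 1995. A least-squares approach to blind channel identification. IEEE Trans. Signal Process. 43, 2982–2993.
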